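# A short proof of convergence for cascading agent tree search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cascading agent tree search (CATS) is a multi-agent planner due to Ma, Ouimet, and Cortés. Their convergence theorem bounds the bias of the value estimate and states that the failure probability at the root vanishes. We prove both claims from one elementary counting inequality, for trees of finite depth with discrete transitions and payoffs in [0, 1]. The failure probability vanishes, and the estimates converge almost surely, for every positive exploration constant. The bias bound uses the original concentration assumption, imposed at the root only, and an exploration constant at least as large as the concentration constant. If several actions are optimal, their drifts are added. Two examples show that the concentration assumption cannot be dropped, and that a bound valid for every sample size must account for the time the drift takes to settle.**

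## I. Introduction

Tree search for a team of agents has to cope with a joint action space that is exponential in the size of the team. CATS [1] lets the agents choose one after another and steers each choice with a learned bias. Its main guarantee [1, Theorem 5.3] is that the search converges to the optimal value even when this bias is misleading. The analysis is delicate because the payoffs seen at a node come from an adaptive search below it. Our approach is to pass only almost sure convergence up the tree, and to make a quantitative estimate only at the node of interest.

*Literature review:* The proof in [1] adapts the bandit argument of [2] to count suboptimal selections. For the remaining steps it refers to the analysis of upper confidence bound tree search (UCT) [3], [4]. That analysis proves a lower bound on the number of selections and a concentration inequality for the average payoff, and then carries rates through an induction on depth. The work [5] points out that the concentration step is unjustified, drawing on the polynomial regret tails found in [6], and analyzes a different algorithm with a polynomial bonus. The works [7], [8] show that UCT can have extremely long transients. For deterministic rewards, [9] proves logarithmic regret for a cost-aware variant of UCT by splitting the regret of a node among its children.

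We borrow two ideas. Our counting inequality, and the use of slack to make the tail bounds summable, come from the analysis of stationary bandits in [10, Chapter 8]. Almost sure induction from the leaves, combined with infinite exploration, is used in [11] for Hannan consistent selection rules. The note [12] also suggests that infinite exploration should make UCT consistent.

*Statement of contributions:* We give a self-contained proof of [1, Theorem 5.3], in the precise form set out in Section III. It needs no quantitative lower bound on selections, no concentration inequality for the value estimate, and no induction on rates. Its only outside ingredients are the strong law of large numbers and bounded convergence. The failure probability is handled without the concentration assumption of [1]. Under that assumption at the root, and with a large enough exploration constant, we bound the bias with explicit constants. Section V, which the proof does not use, shows that two stronger readings of the theorem are false.

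*Notation:* We write $|S|$ for the size of a set $S$, and $\mathbb P$ and $\mathbb E$ for probability and expectation. There are $N$ agents with $K$ actions each, and the search looks $D$ environment steps ahead.

## II. Preliminaries

This section describes the search and records two elementary facts.

*Cascaded MDPs:* In the cascaded Markov decision process (MDP) of [1], the agents choose in turn and the environment moves after the last one has chosen. The nodes of the search tree are the histories of this process, up to depth $ND$.

Choosing action $a$ at an internal node $s$ draws a child $s'$ from a finite or countable distribution $\Pr_{s'|s,a}$. Children of probability zero are discarded. The *payoff* at $s$ is $R_{s',a,s}+\gamma_sX'$, where $X'$ is the payoff at $s'$, $R_{s',a,s}$ is the reward, and $\gamma_s\in[0,1]$ is the discount. A leaf pays a sample from its own fixed distribution. Every draw uses fresh randomness. As in [1], all payoffs lie in $[0,1]$.

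The optimal value $V^*_s$ of a leaf is its mean payoff. At internal nodes,

$$
Q^*_{s,a}=\sum_{s'}\Pr\nolimits_{s'|s,a}\big(R_{s',a,s}+\gamma_sV^*_{s'}\big),\qquad V^*_s=\max_aQ^*_{s,a}. \tag{1}
$$

Action $a$ is *optimal* if $Q^*_{s,a}=V^*_s$. The moves between agents are deterministic, with reward $0$ and discount $1$, so $N$ successive maxima in (1) form one maximum over joint actions. The value of the root is therefore the optimal $D$-step value of the original MDP, with the leaf means as terminal values.

*Action selection:* Fix an internal node $s$, which we often omit from the notation. Let $X_{a,n}$ be the payoff at $s$ when $a$ is selected there for the $n$-th time, and let $\bar X_{a,n}$ be the average of $X_{a,1},\dots,X_{a,n}$. Let $T_a(t)$ be the number of selections of $a$ in the first $t$ visits to $s$. On visit $t+1$, CATS selects an action maximizing

$$
f_a(t)=\bar X_{a,T_a(t)}+\frac{c\sqrt{\ln t}+\psi_{s,a}}{\sqrt{T_a(t)}}, \tag{2}
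$$

with $f_a(t)=\infty$ if $T_a(t)=0$. Here $c>0$ is the exploration constant and $\psi_{s,a}\in[0,1]$ is the learned local bias. Ties may be broken by any rule that does not use future draws.

The first time a selection leads to an internal node, the simulation may be finished by a rollout policy. A rollout does not count as a visit to that node or to those below it. The estimate $\hat Q_{s,m}$, or $\hat Q_m$, is the average payoff of the first $m$ visits to $s$.

*Expected payoffs:* Backward induction on (1) shows that no way of choosing actions beats the optimal value. Conditionally on the past, the expected payoff of a visit to $s$ is at most $V^*_s$, and it is at most $Q^*_{s,a}$ once $a$ has been selected.

We combine this with a form of optional stopping. Let $Y_1,\dots,Y_m$ be bounded random variables and let $M\in\{0,\dots,m\}$ be random. Suppose there are $\sigma$-fields $\mathcal G_n$ with $\{M\ge n\}\in\mathcal G_n$ and $\mathbb E[Y_n\mid\mathcal G_n]\ge0$. Then

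$$
0\le\mathbb E\sum_{n=1}^{M}Y_n\le\mathbb E\sum_{n=1}^{m}Y_n, \tag{3}
$$

because $Y_n\mathbf 1_{\{M\ge n\}}$ and $Y_n\mathbf 1_{\{M<n\}}$ both have nonnegative mean.

## III. Problem statement

The *drift* of action $a$ is $\delta_{a,n}=\mathbb E\bar X_{a,n}-Q^*_{s,a}\le0$. Theorem 4.2 below shows that $\bar X_{a,n}$ is defined for all $n$ and that $\mathbb E\bar X_{a,n}\to Q^*_{s,a}$, so this agrees with the drift defined in [1]. Let $\delta^*_m$ be the drift of the optimal action. If several actions are optimal, let it be the sum of their drifts.

The following is the concentration part of [1, Assumption 5.2], written for averages. We do not use its conditional independence part.

**Assumption 3.1 (Concentration at $s$):** There are $C_p>0$ and $N_p\ge1$ such that, for every action $a$, all $n\ge N_p$, all $x>0$, and each choice of sign,

$$
\mathbb P\big(\pm(\bar X_{a,n}-\mathbb E\bar X_{a,n})\ge x\big)\le e^{-nx^2/C_p^2}.
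$$

The proof in [1] uses these bounds with $C_p=1/\sqrt2$ and takes $c\ge\sqrt2$. We only require $c\ge C_p$.

Our goal is to prove the two claims of [1, Theorem 5.3] for an arbitrary root $s$. The first is the bias bound

$$
|\mathbb E\hat Q_m-V^*_s|\le|\delta^*_m|+\mathcal O\Big(\frac{KND\ln m+K^{ND}}{m}\Big). \tag{4}
$$

The second is that the *failure probability* tends to zero. This is the probability that some action maximizing the empirical value $\bar X_{a,T_a(m)}$ is suboptimal.

The expectation in (4) is not displayed in [1], but the statement is about bias, as in [3], and would otherwise be false. If every leaf pays a fair coin flip and there are no other rewards or discounts, the drifts vanish while $|\hat Q_m-V^*_s|$ is of order $m^{-1/2}$.

## IV. Convergence to the optimal value

We first bound the number of selections of an action on every sample path. Letting $m$ grow in this bound gives convergence, and taking its expectation gives (4).

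### A. Counting selections

Let $\beta_m=c\sqrt{\ln m}+1$. This bounds the numerator in (2) for $t\le m$.

**Lemma 4.1 (Counting inequality):** Consider any run with at least $m$ visits to $s$. For all actions $a,b$, all $v\in\mathbb R$, and all $\epsilon>0$,

$$
T_a(m)\le1+\frac{\beta_m^2}{\epsilon^2}+|A_m|+|B_m|, \tag{5}
$$

where

$$
A_m=\{1\le n<T_a(m):\bar X_{a,n}>v\},\qquad B_m=\{1\le t<m:f_b(t)<v+\epsilon\}.
$$

*Proof:* Label each of the $T_a(m)$ selections of $a$ by the number $n$ of earlier selections of $a$ and the number $t$ of earlier visits. Either label determines the selection. At most $1+\beta_m^2/\epsilon^2$ selections have $n\le\beta_m^2/\epsilon^2$. For each of the others,

$$
f_b(t)\le f_a(t)\le\bar X_{a,n}+\beta_m/\sqrt n<\bar X_{a,n}+\epsilon,
$$

so $n\in A_m$ or $t\in B_m$. ∎

If $s$ has suboptimal actions, let $\Delta$ be the smallest of their gaps $V^*_s-Q^*_{s,a}$. Our main use of (5) is with

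$$
a\text{ suboptimal},\qquad b\text{ optimal},\qquad\epsilon=\Delta/5,\qquad v=V^*_s-3\epsilon. \tag{6}
$$

Then $v\ge Q^*_{s,a}+2\epsilon$ and $v+\epsilon=Q^*_{s,b}-2\epsilon$.

### B. Almost sure convergence

**Theorem 4.2 (Convergence of CATS):** Let $c>0$. Almost surely, at every internal node $s$, every action $a$ is selected infinitely often,

$$
\bar X_{a,n}\to Q^*_{s,a},\qquad\hat Q_m\to V^*_s,
$$

and $T_a(m)=\mathcal O(\ln m)$ if $a$ is suboptimal. Consequently, the drifts and the failure probability tend to zero.

*Proof:* Suppose $s$ is visited infinitely often but some action $b$ is selected only finitely often. Then $f_b(t)\to\infty$. In (5) with $v=\epsilon=1$, the set $A_m$ is empty and $|B_m|$ stays bounded. Hence $m=\sum_aT_a(m)=\mathcal O(\ln m)$, which is absurd. So every action at $s$ is selected infinitely often, and almost surely every child is visited infinitely often. Descending from the root, this holds at all nodes.

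We prove $\hat Q_{s,m}\to V^*_s$ by induction from the leaves, where it is the strong law. Suppose it holds at the children of $s$, and write

$$
\bar X_{a,n}=\sum_{s'}p_n(s')\,y_n(s').
$$

Here $p_n(s')$ is the fraction of the first $n$ selections of $a$ that lead to $s'$, and $y_n(s')\in[0,1]$ is their average payoff, taken to be $0$ if there are none. By the strong law, $p_n(s')\to\Pr_{s'|s,a}$. This convergence also holds in $\ell^1$, since both sides are probability vectors. By the induction hypothesis, $y_n(s')\to R_{s',a,s}+\gamma_sV^*_{s'}$, as a single rollout does not affect the limit. Therefore $\bar X_{a,n}\to Q^*_{s,a}$ for every $a$.

Now use (5) with the choice (6). We have $\lim_n\bar X_{a,n}<v$ and $\liminf_tf_b(t)\ge V^*_s>v+\epsilon$, so $|A_m|$ and $|B_m|$ stay bounded. Thus $T_a(m)=\mathcal O(\ln m)$ for every suboptimal $a$, and

$$
\hat Q_m=\sum_a\frac{T_a(m)}m\,\bar X_{a,T_a(m)}\to V^*_s.
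$$

This completes the induction.

Almost surely, then, only optimal actions maximize $\bar X_{a,T_a(m)}$ once $m$ is large. The claims about the failure probability and the drifts follow by bounded convergence. ∎

The bound on $T_a(m)$ shows that the failure probability also vanishes if the most selected action is recommended.

### C. Bound on the bias

Suppose Assumption 3.1 holds at $s$. By Theorem 4.2 there is an integer $n_0\ge N_p$ such that $|\delta_{a,n}|\le\Delta/5$ for all $a$ and all $n\ge n_0$. It plays the role of $\max\{N_0,N_p\}$ in [1]. Define

$$
L_s(m)=\frac{25\,(3c^2\ln m+c^2+2)}{\Delta^2}+n_0+e^{n_0/c^2}.
$$

If every action at $s$ is optimal, set $L_s(m)=0$ instead.

**Theorem 4.3 (Bias of CATS):** Let Assumption 3.1 hold at $s$, and let $c\ge C_p$. For every $m\ge1$,

$$
0\le V^*_s-\mathbb E\hat Q_m\le|\delta^*_m|+\frac{K\,L_s(m)}m. \tag{7}
$$

In particular, (4) holds.

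*Proof:* We first bound $\mathbb E\,T_a(m)$ for suboptimal $a$, using (5) with the choice (6). For every action $i$, all $n\ge n_0$, and all $x\ge0$, Assumption 3.1 gives

$$
\mathbb P\big(\pm(\bar X_{i,n}-Q^*_{s,i})\ge2\epsilon+x\big)\le e^{-n(\epsilon+x)^2/c^2}\le e^{-n\epsilon^2/c^2}e^{-nx^2/c^2}. \tag{8}
$$

Since $\sum_{n\ge1}e^{-n\epsilon^2/c^2}\le c^2/\epsilon^2$, taking $i=a$ and $x=0$ yields

$$
\mathbb E|A_m|\le n_0-1+c^2/\epsilon^2.
$$

Next let $t\ge e^{n_0/c^2}$, so that $t\ge2$. If $t\in B_m$, then $n=T_b(t)$ is positive and, since $\psi_{s,b}\ge0$,

$$
\bar X_{b,n}+c\sqrt{(\ln t)/n}<Q^*_{s,b}-2\epsilon.
$$

The right side is below $1$, which forces $n>c^2\ln t\ge n_0$. Summing (8) over $n\ge n_0$, with $i=b$ and $x=c\sqrt{(\ln t)/n}$, gives $\mathbb P(t\in B_m)\le c^2/(\epsilon^2t)$. Hence

$$
\mathbb E|B_m|\le e^{n_0/c^2}+(c^2/\epsilon^2)\ln m.
$$

Substituting these two bounds and $\beta_m^2\le2c^2\ln m+2$ into (5), we obtain $\mathbb E\,T_a(m)\le L_s(m)$.

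Finally, write

$$
m\,(V^*_s-\mathbb E\hat Q_m)=\sum_a\mathbb E\sum_{n=1}^{T_a(m)}(V^*_s-X_{a,n}). \tag{9}
$$

Apply (3) with $Y_n=V^*_s-X_{a,n}$ and $M=T_a(m)$. Take $\mathcal G_n$ to be the history up to the $n$-th selection of $a$, just before the child is drawn. This history determines whether that selection is made within the first $m$ visits.

By (3), every action contributes a nonnegative amount to (9), and an optimal action contributes at most $m|\delta_{a,m}|$. A suboptimal action contributes at most $\mathbb E\,T_a(m)\le L_s(m)$, since $Y_n\le1$. Adding the contributions proves (7). As $K\le KND$ and $K\le K^{ND}$, (4) follows. ∎

For all sufficiently large $m$, the constant in (4) can be taken to be $76c^2/\Delta^2$. A constant depending only on $c$, $\Delta$, and $n_0$ works for every $m$. Theorems 4.2 and 4.3 together prove [1, Theorem 5.3].

### D. Removing the drift term

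When the assumption also holds further down the tree, the drift term can be eliminated. Let $S^*$ consist of $s$ and the internal nodes reachable from it by optimal actions.

**Corollary 4.4 (Bias without drift):** Suppose $S^*$ is finite and Assumption 3.1 holds with $C_p\le c$ at each of its nodes. Then

$$
0\le V^*_s-\mathbb E\hat Q_{s,m}\le\frac1m\sum_{u\in S^*}\big(1+KL_u(m)\big).
$$

*Proof:* We use an expected-value form of the splitting in [9]. Let $\rho_u=m(V^*_u-\mathbb E\hat Q_{u,m})\ge0$. Fix an optimal action $a$ at $s$. Let $s_n$ be the child drawn at its $n$-th selection, and let $X'_n$ be the payoff at that child. By (1),

$$
m|\delta_{a,m}|=\gamma_s\,\mathbb E\sum_{n=1}^m(V^*_{s_n}-X'_n).
$$

Group the terms by child. A leaf contributes zero in expectation. The terms of an internal child $u$ come from at most one rollout and from the first $M$ visits to $u$, for a random $M\le m$. Whether a visit is among these is known when it begins. By (3), the contribution of $u$ is at most $1+\rho_u$.

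Theorem 4.3 now gives $\rho_s\le KL_s(m)+\sum_u(1+\rho_u)$, where $u$ ranges over the children of $s$ in $S^*$. Iterating this inequality proves the claim. ∎

Under these hypotheses, (4) also holds with the drift of any single optimal action, or with no drift term, for a constant that depends on the tree. If transitions are deterministic and optimal actions are unique, then $|S^*|\le ND$, which accounts for the factor $KND$.

## V. Examples with two agents

Both examples have $N=2$ and $D=1$, with all reward paid at the leaves and no discount. The tree is expanded from the start, ties are broken in a fixed order, and $\psi$ is arbitrary.

### A. The concentration assumption cannot be dropped

Let $K=2$ and $c\ge1/\sqrt2$. If the first agent chooses $b$, the payoff is $1/2$. If it chooses $a$, the second agent, at a node $u$, chooses between a sure payoff of $1/4$ and a Bernoulli payoff of mean $3/4$. Thus $a$ is the unique optimal action at the root $s$, and $V^*_s=3/4$.

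Hoeffding's inequality [13] bounds each tail of an average of $n$ independent $[0,1]$-valued variables, at distance $x$ from its mean, by $e^{-2nx^2}$. So Theorem 4.3 applies at $u$, with zero drift. It shows that the drift at the root is $|\delta^*_m|=\mathcal O((\ln m)/m)$.

Let $g(x)=1+16(c\sqrt{\ln x}+1)^2$, and consider the run in which the Bernoulli leaf always pays $0$. Lemma 4.1 at the root, with $v=\epsilon=1/4$, gives $T_a(m)\le g(m)$. At $u$, with $v=0$ and $\epsilon=1/4$, it shows that the Bernoulli leaf is sampled at most $g(g(m))=\mathcal O(\ln\ln m)$ times in the first $m$ simulations.

The true run therefore agrees with this one for $m$ simulations with probability at least $4^{-g(g(m))}$. For large $m$ this is at least $(\ln m)^{-\kappa}$, where $\kappa$ depends only on $c$. The contribution of $a$ to (9) is nonnegative by (3), so

$$
V^*_s-\mathbb E\hat Q_m\ge\frac{\mathbb E\,T_b(m)}{4m}\ge\frac{1-g(m)/m}{4(\ln m)^\kappa}.
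$$

Hence (4) is false if one assumes only that the leaf rewards lie in $[0,1]$. Taking $\psi\equiv0$ gives the same conclusion for UCT. The mechanism is the heavy regret tail discussed in [5], [6].

### B. The settling time cannot be ignored

Let $K$ be large. Every action of the first agent except $a$ leads to payoff $1/2$. After $a$, every action of the second agent pays $0$, except the last in the tie-breaking order, which pays $1$. The run is deterministic, so Assumption 3.1 holds everywhere with $N_p=1$ and any $C_p$. At the root, $\Delta=1/2$.

Take $m=K^3$. If the last action also paid $0$, Lemma 4.1 with $v=0$ and $\epsilon=1/2$ would give $T_a(m)\le1+4\beta_m^2<K$ for large $K$. The last action would then not be tried in the first $m$ simulations, so it is not tried in the true run either. Therefore $V^*_s-\hat Q_m\ge1/2$.

On the other hand, Lemma 4.1 at the second agent's node, with $v=0$ and $\epsilon=1$, gives $|\delta^*_m|\le K(1+\beta_m^2)/m$. Both this quantity and $(2K\ln m+K^2)/m$ tend to zero as $K\to\infty$. So no constant depending only on $c$, $C_p$, $N_p$, $\Delta$, $N$, and $D$ makes (4) valid for all $K$ and $m$. This is a two-level version of the slow starts in [7], [8].

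## VI. Conclusions

One counting inequality yields infinite exploration, almost sure convergence, and a vanishing failure probability for CATS on trees of finite depth with discrete transitions and payoffs in $[0,1]$. Its expectation yields the bias bound when the payoffs at the root are concentrated and $c\ge C_p$. The proof uses nothing about the learned bias except that it lies in $[0,1]$, so the same statements hold for UCT.
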